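# The Exact Approximation Rate of Piecewise Constant Scoring Rules in Multipartite Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking trees produce scoring functions with finitely many values. When the $K$ class distributions have monotone likelihood ratios, $N$ values suffice to come within $O(N^{-2})$ of the largest volume under the ROC manifold (VUS). We determine what happens without this hypothesis. For arbitrary atomless class distributions, the best rule with $N$ values has VUS deficit $O(N^{-1-1/\lfloor K/2\rfloor})$, with a constant depending on $K$ only. A lower bound of the same order holds for every model whose vector of posterior probabilities has a density. The quadratic rate is thus distribution-free for three classes, while for four Gaussian classes in general position the exact rate is $N^{-3/2}$. The proof identifies the VUS, locally, with a symplectic area in dimension $2\lfloor K/2\rfloor$ and rests on a packing bound for the arcs of an optimally ordered path.

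**Keywords:** Multipartite ranking, ROC manifold, VUS, ranking trees, quantization

**AMS Subject Classification:** 62C99; 62H30; 41A25

## 1. Introduction

In multipartite ranking, an observation carries a label in the ordered set $\{1,\dots,K\}$, and one seeks a real-valued score that sorts observations as their labels would. Tree-based methods answer with a piecewise constant score. The TreeRank Tournament algorithm of Clémençon and Robbiano (2015) is modelled on an approximation scheme with error of order $2^{-2J}$ at depth $J$, that is, of order $N^{-2}$ with $N$ leaves. That analysis is carried out for three classes and assumes that one ordering is optimal for all pairs of classes. The assumption confines the posterior probabilities to a curve in the simplex. For Gaussian classes with a common covariance, it forces the means to be collinear.

The VUS, and the trees that try to maximize it, make sense without this assumption. It is natural to ask *how many leaves are then needed to approach the maximal* VUS. This article shows that the deficit of the best rule with $N$ leaves is of order
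$$N^{-1-1/\lfloor K/2\rfloor}.$$
The upper bound requires neither monotonicity nor smoothness. The lower bound holds for each fixed model with a posterior density. Hence the rate $2^{-2J}$ is always available for three classes, and is generically out of reach of every ranking tree for four or more.

Section 2 fixes the framework and reviews earlier work. Section 3 describes the local behavior of the VUS and gives an explicit pruning rule for three classes. Section 4 states the two counting results on which the upper bound relies. The rate bounds are established in Section 5. Technical proofs are gathered in the Appendix.

## 2. Background and Preliminaries

### 2.1. *Multipartite Ranking and the* VUS *Criterion*

Let $K\ge2$ and $m=\lfloor K/2\rfloor$. The class distributions $F_1,\dots,F_K$ are atomless probability measures on $\mathcal X\subset\mathbb R^d$. Set $\mu=F_1+\dots+F_K$ and $f=(dF_k/d\mu)_{k\le K}$. The vector $f(x)$ is the posterior under equal priors, and lies in the probability simplex $\Sigma\subset\mathbb R^K$. We write $\rho$ for the image of $\mu$ under $f$.

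Let $X_k\sim F_k$ be independent. For a measurable scoring function $s$, the volume under its ROC manifold is (see Scurfield (1996))
$$\mathrm{VUS}(s)=\mathbb P\{s(X_1)<\dots<s(X_K)\},$$
where ties are first broken uniformly at random. For $K=3$, this is formula (1) in Clémençon and Robbiano (2015). Our object is the deficit
$$\Delta_N=\sup_s\mathrm{VUS}(s)-\sup\{\mathrm{VUS}(s):\ s\text{ takes at most }N\text{ values}\}.$$

Scores may be randomized without changing either supremum. Indeed, for finitely many atomless measures, the class probabilities of a randomized rule with $N$ values are also those of a deterministic one (Dvoretzky et al. (1951)). Moreover, the VUS of any score is a limit of those of its finite quantizations.

Unless otherwise stated, $c,C$ and the constants in $O(\cdot)$ depend only on $K$ or on the ambient dimension. Lebesgue measure is written $|\cdot|$. Intervals are called disjoint when their interiors are.

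### 2.2. *Known Approximation Rates*

For $K=2$, the problem is to approximate a concave ROC curve by a polygon. The rate $N^{-2}$ is classical, see Rote (1992) and, for ranking trees, Clémençon and Vayatis (2009). For $K\ge3$, the theory of Clémençon et al. (2013) uses the following hypothesis.

**Condition 2.1:** The ratios $dF_{k+1}/dF_k$, $1\le k<K$, are nondecreasing functions of one real statistic.

That statistic then has a dominating ROC manifold. Proposition 4.5 of Clémençon and Robbiano (2015) states the rate $N^{-2}$ in sup norm for $K=3$, under Condition 2.1 and smoothness assumptions. Without Condition 2.1 a dominating manifold need not exist, which is why we work with the VUS. We know of no earlier bound on $\Delta_N$ in that generality, other than the elementary $O(1/N)$ given by the probability of a tie.

Two neighboring problems should be distinguished from ours. Feng et al. (2026) study the volume obtained when all classifiers are allowed, rather than thresholds of one score. Kartowsky and Tal (2019) show that quantization to $N$ values costs at worst $N^{-2/(K-1)}$ in mutual information, a criterion which ignores the order of the cells.

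## 3. Local Analysis of the VUS Criterion

### 3.1. *Further Notations*

After breaking ties and applying an increasing transform, any score becomes a *rank* $\tau\in[0,K]$, whose distribution under $\mu$ is Lebesgue measure. Let $v_k$ be the density of $\tau_k=\tau(X_k)$. We call $v=(v_1,\dots,v_K):[0,K]\to\Sigma$ the *path* of the score. Set $L_0=R_{K+1}=1$ and
$$L_k(t)=\mathbb P\{\tau_1<\dots<\tau_k<t\},\qquad R_k(t)=\mathbb P\{t<\tau_k<\dots<\tau_K\}.$$
For $1\le k<K$, the weights $w_k=L_{k-1}R_{k+2}$ take values in $[0,1]$ and are $2$-Lipschitz. They define the skew-symmetric forms
$$\omega_t(z,z')=\sum_{k=1}^{K-1}w_k(t)\,(z_kz'_{k+1}-z_{k+1}z'_k).$$
Equip $\mathbb R^{2m}$ with the standard form $\Omega((\alpha,\beta),(\alpha',\beta'))=\langle\alpha,\beta'\rangle-\langle\beta,\alpha'\rangle$. Then $\omega_t(z,z')=\Omega(\Pi_tz,\Pi_tz')$, where
$$\Pi_tz=\Big((z_{2j})_{j\le m},\ \big(w_{2j}(t)z_{2j+1}-w_{2j-1}(t)z_{2j-1}\big)_{j\le m}\Big)\tag{1}$$
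and the term $w_Kz_{K+1}$ is read as zero.

The *area* of a finite vector measure $\nu$ on the line, for a skew form $\omega$, is
$$A_\omega(\nu)=\iint_{t<t'}\omega(\nu(dt),\nu(dt')).$$
We write $v|_I$ for the measure $v(t)\,dt$ restricted to $I$.

**Lemma 3.1:** *Reorder among themselves the observations with rank in $I=[a,b]$, ties being allowed. Let $\nu$ be the vector of class distributions of their new scores. The* VUS *changes by*
$$\tfrac12\big(A_{\omega_a}(\nu)-A_{\omega_a}(v|_I)\big)+O(|I|^3).\tag{2}$$
*If this is done in several disjoint intervals of length at most $h$, the change is the sum of the main terms in (2), plus $O(h^2)$.*

**Lemma 3.2:** *Some randomized score maximizes the* VUS. *For every $t'\in[0,K]$ and almost every $t$, its path satisfies*
$$\int_t^{t'}\omega_r(v(r),v(t))\,dr\le0.\tag{3}$$

### 3.2. *Pruning in the Tripartite Case*

For $K=3$ the map (1) is planar, and the quadratic rate can be obtained by an explicit procedure. The strategy is greedy merging, as in Kartowsky and Tal (2019).

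**Proposition 3.3:** *Let $K=3$, with arbitrary class distributions, possibly empirical. Starting from any finite ordered partition, repeatedly merge the two adjacent cells that leave the largest* VUS. *When $N$ cells remain, the* VUS *has decreased by at most $22/N^2$.*

## 4. Adaptive Partitioning of an Optimal Ranking

By Lemma 3.1, declaring all ranks in an interval tied costs about half the area of the corresponding arc. We therefore count the arcs that can carry a given area, starting with a constant form. Set
$$p_m=\frac{m}{2m+1}.$$
For an integrable path $u:I_0\to\mathbb R^{2m}$ on a compact interval, and for $I\subset I_0$, let
$$S_u(I)=\iint_{I^2}|\Omega(u(t),u(t'))|\,dt\,dt'.$$
A *rearrangement* of $u$ is a measure $\int_{I_0}u(t)Q(t,\cdot)\,dt$, where $Q$ is a Markov kernel into $\mathbb R$. We say that $u$ is *$\delta$-optimal* if no rearrangement increases $A_\Omega$ by more than $\delta$. This property passes to subintervals, since reordering inside an interval does not affect its interaction with the rest of the path.

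**Proposition 4.1:** *Let $m\ge0$ and $0<\delta\le1$. If $u$ is $\delta$-optimal and $S_u(I_0)\le1$, then $I_0$ contains at most $C_m\delta^{-p_m}$ disjoint intervals with $S_u\ge\delta$.*

Optimality cannot be dropped: the planar path $u(t)=e^{2\pi int}$ on $[0,1]$ has $n$ disjoint arcs with $S_u$ of order $n^{-2}$.

The proof attaches to each arc the convex body generated by its increments. If this body is flat, the arc behaves like one in dimension $2m-2$, and induction applies. If many bodies that are not flat overlap, material from their arcs can be gathered in one place with a gain in area. This step develops a move of Haim-Kislev (2019, Lemma 3.5), who brings together segments of equal velocity in computing symplectic capacities. The volume count is in the spirit of the cap coverings of Bárány and Larman (1988). The planar link between ordering and area is also used by Liu et al. (2026).

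For the VUS, the form varies with the rank, and a second packing argument based on (3) is needed. Define
$$\mathcal S(I)=\iint_{I^2}|\omega_t(v(t),v(t'))|\,dt\,dt'+|I|^3.$$

**Proposition 4.2:** *Let $v$ be the path of a* VUS *maximizer and $0<\delta\le1$. Then $[0,K]$ can be partitioned into at most $C\delta^{-p_m}$ intervals with $\mathcal S\le\delta$.*

## 5. Main Results

### 5.1. *Rate Bounds*

**Theorem 5.1:** *For every $K\ge2$ there is a constant $C_K$ such that, for all atomless class distributions and all $N\ge1$,*
$$\Delta_N\le C_K\,N^{-1-1/\lfloor K/2\rfloor}.$$

*Proof.* We may assume that $N$ exceeds the constant $C$ of Proposition 4.2. Apply that proposition with $\delta=(C/N)^{2+1/m}$, and tie all ranks within each of the at most $N$ intervals. Each interval $I=[a,b]$ has length at most $\delta^{1/3}$, and $|A_{\omega_a}(v|_I)|=O(\delta)$. By Lemma 3.1, the loss is $O(N\delta+\delta^{2/3})=O(N^{-1-1/m})$. ∎

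The converse requires the posterior to be nondegenerate.

**Assumption 5.2:** The measure $\rho$ has a density with respect to Lebesgue measure on $\Sigma$.

**Theorem 5.3:** *Under Assumption 5.2, there is a constant $c>0$, depending on the class distributions, such that for all $N\ge1$,*
$$\Delta_N\ge c\,N^{-1-1/\lfloor K/2\rfloor}.$$

In particular, any ranking tree of depth $J$ has deficit at least $c\,2^{-J(1+1/m)}$, whatever its splitting rule and training sample. By Theorem 5.1, some tree of depth $J$ with measurable splits attains this order.

### 5.2. *Examples*

**Gaussian classes.** Suppose that the classes are Gaussian, with a common nonsingular covariance and affinely independent means. Then $(\log f_k/f_1)_{k\ge2}$ is an affine map onto $\mathbb R^{K-1}$, so Assumption 5.2 holds. The exact order of $\Delta_N$ is $N^{-2}$ for $K=2,3$, then $N^{-3/2}$ for $K=4,5$, then $N^{-4/3}$ for $K=6,7$, and so on.

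**Monotone likelihood ratios.** Under Condition 2.1, the tail sums $v_k+\dots+v_K$ of the optimal path are nondecreasing. One can thus cut $[0,K]$ into $O(N)$ intervals of length at most $1/N$, inside which $v$ oscillates by at most $1/N$. Each has area $O(N^{-3})$, and Lemma 3.1 gives $\Delta_N=O(N^{-2})$ for every $K$. For four Gaussian classes in $\mathbb R^3$ with ordered collinear means, an arbitrarily small perturbation of the means therefore changes the exponent.

## 6. Conclusion

The number of leaves needed to come within $\varepsilon$ of the maximal VUS is at most of order $\varepsilon^{-m/(m+1)}$, where $m=\lfloor K/2\rfloor$. It is exactly of that order whenever the posterior has a density. The quadratic rate behind the TreeRank Tournament needs no monotonicity for three classes, but does not survive its removal for four. These results concern approximation by the best partition. We do not claim that the tournament finds this partition, and for $K\ge4$ the proof provides no efficient way of computing it.

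## Appendix A. Technical Proofs

### Proof of Lemma 3.1

When the $K$ variables are correctly ordered, those falling in $I$ have consecutive labels. Hence
$$\mathrm{VUS}=\sum_{0\le i\le l\le K}L_i(a)\,U_{i,l}\,R_{l+1}(b),$$
where $U_{i,l}$ is the probability that $X_{i+1},\dots,X_l$ fall in $I$ and are correctly ordered, and $U_{i,i}=1$. The terms with $l-i\le1$ are unaffected by the reordering. Those with $l-i\ge3$ are $O(|I|^3)$. Finally,
$$U_{k-1,k+1}=\tfrac12\nu_k(\mathbb R)\nu_{k+1}(\mathbb R)+\tfrac12\iint_{t<t'}\big(\nu_k(dt)\nu_{k+1}(dt')-\nu_{k+1}(dt)\nu_k(dt')\big),$$
and its coefficient is $L_{k-1}(a)R_{k+2}(b)=w_k(a)+O(|I|)$. This gives (2).

For several intervals, proceed one at a time. Earlier reorderings affect the events defining $L_k(a)$ and $R_k(a)$ only if two variables fall in the same interval, which has probability $O(h)$. The total error is thus $O(h\sum|I|^2)=O(h^2)$. ∎

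### Proof of Lemma 3.2

The joint distribution $\pi$ of $(f,\tau)$ under $\mu$ is a coupling of $\rho$ with Lebesgue measure on $[0,K]$. Every such coupling arises from a randomized score, and
$$\mathrm{VUS}=\int\mathbb I\{t_1<\dots<t_K\}\prod_{k=1}^Kz^{(k)}_k\,\pi(dz^{(k)},dt_k).$$
The couplings form a weakly compact set. The integrand is bounded, and continuous outside a set that is null for every coupling. The maximum is therefore attained.

Let $g_k=L_{k-1}R_{k+1}$. For a Borel set $E$, move a fraction $\theta$ of the observations with rank in $E$ to the score $t'$. The VUS is multilinear in the $K$ score distributions, and its derivative at $\theta=0$ is $\int_E\langle g(t')-g(t),v(t)\rangle\,dt$. At a maximizer this is nonpositive for every $E$. Since $L_k'=L_{k-1}v_k$ and $R_k'=-v_kR_{k+1}$, we have $\langle g'(r),z\rangle=\omega_r(v(r),z)$, and (3) follows. ∎

### Proof of Proposition 3.3

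Consider $n$ cells in increasing order, with class mass vectors $z^1,\dots,z^n$. Set
$$\lambda_j=\sum_{i<j}z^i_1+\frac{2z^j_1+z^{j+1}_1}3,\qquad\kappa_j=\sum_{i>j+1}z^i_3+\frac{z^j_3+2z^{j+1}_3}3,$$
and $T_jz=(z_2,\ \lambda_jz_3-\kappa_jz_1)$. Expanding the VUS, with weight $1/2$ for a double tie and $1/6$ for a triple tie, shows that merging cells $j$ and $j+1$ loses exactly
$$d_j=\tfrac12\det(T_jz^j,T_jz^{j+1}).$$

Suppose that all $d_j$ are positive. The two vectors are then nonzero, with arguments $\theta_j<\theta'_j$ in $[-\pi/2,\pi/2]$. As $\lambda_j$ is nondecreasing and $\kappa_j$ is nonincreasing, $\theta'_j\le\theta_{j+1}$. Thus $\sum_j(\theta'_j-\theta_j)\le\pi$. Also $2d_j\le\|z^j\|_1\|z^{j+1}\|_1(\theta'_j-\theta_j)$ and $\sum_j\|z^j\|_1=3$. Hölder's inequality gives $\sum_j(2d_j)^{1/3}\le(9\pi)^{1/3}$.

In all cases, then, $\min_jd_j\le9\pi/(2(n-1)^3)$. Summing over $n>N$ bounds the loss by $27\pi/(4N^2)<22/N^2$. ∎

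### Two Auxiliary Lemmas

For an integrable $\mathbb R^n$-valued function $u$ on a finite measure space, consider the symmetric convex set
$$D=\Big\{\int\phi\,u:\ |\phi|\le1\Big\}.$$
Suppose that $D$ has nonempty interior. By the theorem of John (1948), there is a centered ellipsoid $E$ with $E\subset D\subset\sqrt n\,E$. Each $E$-orthonormal coordinate $x_i$ satisfies $\int|x_i(u)|=\sup_Dx_i\le\sqrt n$. The norm with unit ball $D$ therefore obeys
$$\int\|u\|_D\le n^{3/2}.\tag{A1}$$

**Lemma A.1:** *Let $n=2m\ge2$ and $\theta>0$, and suppose that $|\Omega|\le\varepsilon$ on $D\times D$.*

*(i) We have $|D|\le C\varepsilon^m$.*

*(ii) If $|D|\ge\theta\varepsilon^m$, then $\sup_{e\in D}\Omega(z,e)\ge c\,\theta\varepsilon\|z\|_D$ for all $z$.*

*(iii) If $|D|<\theta\varepsilon^m$, there is a linear map $T:\mathbb R^{2m}\to\mathbb R^{2m-2}$ such that*
$$\iint\big|\Omega(u(t),u(t'))-\Omega(Tu(t),Tu(t'))\big|\le C\theta^{1/m}\varepsilon.$$

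*Proof.* A skew form of rank at most $2m-2$ is a pull-back of the standard form on $\mathbb R^{2m-2}$. This settles the case where $D$ has empty interior, since $u$ then lies almost everywhere in a proper subspace.

Otherwise, choose $E$-orthonormal coordinates in which $\Omega=\sum_i\lambda_i\,x_i\wedge y_i$, with $\varepsilon\ge\lambda_1\ge\dots\ge\lambda_m>0$. Lebesgue measure is the volume form $|\Omega^m|/m!$, so $|D|$ is comparable to $\lambda_1\cdots\lambda_m$. This proves (i). In case (ii), $\lambda_m\ge c\theta\varepsilon$, and $\sup_{e\in E}\Omega(z,e)\ge\lambda_m\|z\|_E\ge\lambda_m\|z\|_D$. In case (iii), $\lambda_m\le C\theta^{1/m}\varepsilon$, and deleting the last term of $\Omega$ produces an error of at most $4m\lambda_m$. ∎

For a path $u$ and an interval $I$, we write $D_I$ for the set generated by $u|_I$. Note that $|\Omega|\le S_u(I)$ on $D_I\times D_I$, and that
$$\Big\{\int_I\phi\,u:\ 0\le\phi\le1\Big\}=\tfrac12\int_Iu+\tfrac12D_I.\tag{A2}$$

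Next, let $S$ be a nonnegative superadditive function of the subintervals of $I_0$, continuous in the endpoints and zero on points, with $S(I_0)\le1$. Fix $p>0$ and $B$ with $B^p\ge4$. Call $I$ *$\varepsilon$-rich* if $S(I)\le\varepsilon$ and $I$ contains more than $B^p/4$ disjoint intervals with $S\ge\varepsilon/B$.

**Lemma A.2:** *Let $0<\delta\le1$. Suppose that, for each $\varepsilon\in[8B\delta,1]$, there are at most $C'\varepsilon^{-p}$ disjoint $\varepsilon$-rich intervals. Then there are at most $C''\delta^{-p}$ disjoint intervals with $S\ge\delta$, and $I_0$ has a partition into at most $C''\delta^{-p}$ intervals with $S\le\delta$. The constant $C''$ depends only on $C'$, $B$ and $p$.*

*Proof.* Starting from $\{I_0\}$, we build partitions into $n_j$ intervals with $S\le B^{-j}$. To pass from one to the next, cut each interval from left to right into pieces with $S=B^{-j-1}$ and a remainder. A $B^{-j}$-rich interval gives at most $B+1$ pieces, and any other at most $B^p/4+1\le B^p/2$. As long as $B^{-j}\ge8B\delta$,
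$$n_{j+1}\le\tfrac12B^pn_j+(B+1)C'B^{jp}.$$
Hence $n_jB^{-jp}$ stays bounded up to the first $j$ with $B^{-j}<8B\delta$. For this $j$ we have $B^{-j}\ge\delta$. Among disjoint intervals with $S\ge\delta$, at most $8B$ lie in each cell, and at most $n_j$ straddle a cut. This proves the first claim. Cutting from left to right at level $\delta$ gives the second. ∎

### Proof of Proposition 4.1

We argue by induction on $m$. For $m=0$ we have $S_u=0$. Let $m\ge1$ and $p=p_m$. Since $p_{m-1}<p$, we can fix $B$ such that $B^p\ge4$ and $C_{m-1}(12B)^{p_{m-1}}\le B^p/4$.

**Step 1: rich arcs are not flat.** There is $\theta>0$, depending only on $m$, with the following property.

> (∗) Let $u:I\to\mathbb R^{2m}$ be $\varepsilon/(8B)$-optimal, with $S_u(I)\le2\varepsilon$. If $I$ contains more than $B^p/4$ disjoint intervals with $S_u\ge\varepsilon/(2B)$, then $|D_I|\ge\theta\varepsilon^m$.

Suppose that $|D_I|<\theta\varepsilon^m$. For $\theta$ small, Lemma A.1(iii) provides $T$ with error at most $\varepsilon/(8B)$. Passing from $u$ to $Tu$ changes the area of any rearrangement by at most half this error. So $Tu$ is $\varepsilon/(4B)$-optimal, $S_{Tu}(I)\le3\varepsilon$, and each of the given subintervals has $S_{Tu}\ge\varepsilon/(4B)$. The induction hypothesis, applied to $Tu/\sqrt{3\varepsilon}$, allows at most $C_{m-1}(12B)^{p_{m-1}}\le B^p/4$ such subintervals. This contradiction proves (∗).

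Now fix $\varepsilon\in[8B\delta,1]$. Let $I_1,\dots,I_n$ be disjoint $\varepsilon$-rich intervals for $S_u$, with left endpoints $a_i$ and associated sets $D_i$. By (∗), $|D_i|\ge\theta\varepsilon^m$. The sets
$$Y_i=\Big(\tfrac12\int_{I_i}u+\tfrac14D_i\Big)\setminus\tfrac18D_i$$
satisfy $Y_i\subset D_i$ and $|Y_i|\ge c\,\varepsilon^m$.

**Step 2: the sets $Y_i$ have bounded overlap.** Suppose, after relabelling, that $z\in Y_1\cap\dots\cap Y_q$. As $\|z\|_{D_i}\ge1/8$, Lemma A.1(ii) gives $e_i\in\frac18D_i$ with $\Omega(z,e_i)\ge c\varepsilon$. Both vectors $z/2\pm e_i$ lie in $\frac14\int_{I_i}u+\frac14D_i$. By (A2),
$$z/2\pm e_i=\int\phi_i^\pm u$$
for some functions $0\le\phi_i^\pm\le1/2$ supported in $I_i$.

Let $\gamma$ be a primitive of $u$, and choose $a\in\{a_1,\dots,a_q\}$ maximizing $\Omega(\gamma(a),z)$. Open a gap at $a$, on which $u=0$, containing two points $a^-<a^+$. Move all the portions $\phi_i^-$ to $a^-$ and all the portions $\phi_i^+$ to $a^+$. This rearrangement adds to $u\,dt$ the measure $\sigma$ consisting of the two atoms
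$$y^\pm=\frac q2\,z\pm\sum_{i\le q}e_i\quad\text{at }a^\pm,$$
and of the density $-(\phi_i^-+\phi_i^+)u$ on each $I_i$. Since $\sigma$ has total mass zero, the area increases by
$$2\int\Omega(\gamma(t),\sigma(dt))+A_\Omega(\sigma).$$

The first term is at least
$$2\sum_{i\le q}\Omega(\gamma(a)-\gamma(a_i),z)-\sum_{i\le q}S_u(I_i)\ge-q\varepsilon.$$
For the second term, $\sigma$ is carried by $q+1$ disjoint intervals, with totals $-z,\dots,-z$ and $qz$. These totals are collinear, so the cross terms vanish. Therefore
$$A_\Omega(\sigma)\ge\Omega(y^-,y^+)-q\varepsilon=q\sum_{i\le q}\Omega(z,e_i)-q\varepsilon\ge cq^2\varepsilon-q\varepsilon.$$
Optimality yields $cq^2\varepsilon-2q\varepsilon\le\delta\le\varepsilon$, whence $q\le C$.

**Step 3: volume count.** We may assume $n\ge1$. Then $D=D_{I_0}$ has nonempty interior, and $|D|\le C$ by Lemma A.1(i). By (A1), at least half of the intervals satisfy $\int_{I_i}\|u\|_D\le C/n$. For these, $Y_i\subset D_i\subset(C/n)D$. Bounded overlap gives $n\varepsilon^m\le Cn^{-2m}$, that is, $n\le C\varepsilon^{-p}$. Lemma A.2 completes the induction. ∎

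### Proof of Proposition 4.2

Keep $p$, $B$ and $\theta$ as above. It suffices to treat an interval $I_0$ of length $1/2$, for which $\mathcal S(I_0)\le1$. By Lemma A.2, we must show that, for $\varepsilon\le1$, there are at most $C\varepsilon^{-p}$ disjoint $\varepsilon$-rich intervals for $\mathcal S$.

**Step 1: freezing the form.** On $I=[a,b]$, consider the path $u=\Pi_av$. For $I'\subset I$ we have $|S_u(I')-\mathcal S(I')|\le3|I|^3$. By Lemma 3.1 and the optimality of the score, $u$ is $C|I|^3$-optimal on $I$. If $I$ is $\varepsilon$-rich and $|I|^3\le c\varepsilon$ with $c$ small, property (∗) therefore applies. The set $D_I$ generated by $\Pi_av$ then satisfies
$$|D_I|\ge\theta\varepsilon^m,\qquad|\Omega|\le2\varepsilon\ \text{ on }D_I\times D_I.\tag{A3}$$
At most $C\varepsilon^{-1/3}\le C\varepsilon^{-p}$ disjoint intervals have $|I|^3>c\varepsilon$. It remains to bound the number $n$ of disjoint intervals satisfying (A3) and $\mathcal S(I)\le\varepsilon$. At least half of them have length at most $h=1/n$, and we keep only those.

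**Step 2: a common variational problem.** Let $I=[a,b]$ be one of these intervals, and let $z=\int_I\phi\,v$ with $0\le\phi\le1$. Integrating (3) against $\phi$ gives, for every $t'$,
$$\int_a^{t'}\Omega(\Pi_rv(r),\Pi_rz)\,dr\le\mathcal S(I)\le\varepsilon.\tag{A4}$$
Let $\xi=(0,\mathbf 1)\in\mathbb R^m\times\mathbb R^m$. By (1), the first $m$ coordinates of $\Pi_rz-\Pi_az$ vanish, and the others are at most $2h|r-a|$ in absolute value. The first $m$ coordinates of $\Pi_rv(r)$ are nonnegative. Consequently,
$$\Omega\big(\Pi_rv(r),\ \Pi_rz-\Pi_az+2h(r-a)\xi\big)$$
is nonnegative for $r\ge a$ and nonpositive for $r\le a$. Its integral from $a$ to $t'$ is thus nonnegative, and can be subtracted from the left side of (A4). Define
$$\Psi(t,y)=\int_0^t\Omega\big(\Pi_rv(r),\ y-2hr\xi\big)\,dr,\qquad y_I=\tfrac12\int_I\Pi_av+2ha\xi.$$
Taking $y=\Pi_az+2ha\xi$ and using (A2), we obtain
$$\Psi(t',y)\le\Psi(a,y)+\varepsilon\qquad\text{for all }t'\text{ and all }y\in y_I+\tfrac12D_I.\tag{A5}$$
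The function $\Psi$ is the same for all the intervals.

**Step 3: bounded overlap.** Index the intervals as $I_i$, with left endpoints $a_i$ and sets $D_i$. Put $Y_i=y_{I_i}+\frac14D_i$. Suppose that $y\in Y_i\cap Y_j$, and let $e\in\frac14D_i$. By (A5),
$$\Psi(a_j,y+e)\le\Psi(a_i,y+e)+\varepsilon,\qquad\Psi(a_i,y)\le\Psi(a_j,y)+\varepsilon.$$
Adding these inequalities gives
$$\Omega\Big(\int_{a_i}^{a_j}\Pi_rv(r)\,dr,\ e\Big)\le2\varepsilon.$$
By (A3) and Lemma A.1(ii), the integral belongs to $CD_i$. Reading off its first coordinate,
$$\Big|\int_{a_i}^{a_j}v_2\Big|\le C\int_{I_i}v_2.\tag{A6}$$

Suppose that $y$ lies in $q$ of the sets. Among them, choose $i$ minimizing $\ell=\int_{I_i}v_2$. We have $\ell>0$, because $D_i$ has nonempty interior. The integral of $v_2$ between the first and the last of the $q$ left endpoints is at least $(q-1)\ell$ by disjointness, and at most $2C\ell$ by (A6). Hence $q\le2C+1$.

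All the sets $Y_i$ lie in a ball of radius $Ch$ in $\mathbb R^{2m}$, and each has volume at least $c\varepsilon^m$. Thus $n\varepsilon^m\le Cn^{-2m}$, which is the required bound. ∎

### Proof of Theorem 5.3

In this proof, constants may depend on the class distributions. Let $s$ take at most $N$ values, and break its ties by an independent uniform variable. We shall improve $s$ by reordering inside its cells.

**Step 1: selecting intervals.** Divide $[0,K]$ into $2K+1$ blocks of length $b=K/(2K+1)$. By Assumption 5.2, $f_k>0$ holds $\mu$-almost everywhere. Choose $\kappa>0$ with $\mu\{f_k<\kappa\}\le b/2$ for all $k$. Every block then has probability at least $\kappa b/2$ under every class. Placing the variables in distinct successive blocks shows that $w_k\ge c$ on the middle block for all $k$, uniformly in $s$.

Let $\psi$ be the density of $\rho$, and choose $\Lambda$ with $\rho\{\psi>\Lambda\}\le b/8$. Call a cell $\mathcal C$ of $s$ *good* if $\mu(\mathcal C)\ge b/(4N)$ and $\psi(f)\le\Lambda$ on at least half of its mass. The other cells have total mass at most $b/2$.

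Take $h\le b/(4N)$. Cut the rank interval of each good cell into intervals of length between $h/2$ and $h$. Keep those whose left endpoint lies in the middle block. Their total length is at least $b/4$.

**Step 2: the gain in one interval.** Let $I$ be a retained interval, with left endpoint $a$, in the cell $\mathcal C$. Let $D\subset\mathbb R^K$ be the set generated by $f$ under the probability $\mu(\cdot\mid\mathcal C)$. It has nonempty interior, by Assumption 5.2.

By (A1) and Markov's inequality, $f\in4K^{3/2}D$ on at least three quarters of $\mathcal C$. On at least one quarter of $\mathcal C$, we also have $\psi(f)\le\Lambda$. Therefore $\Sigma\cap4K^{3/2}D$ has $(K-1)$-dimensional volume at least $c/N$. Taking its convex hull with the origin gives $|D|\ge c/N$.

For even $K$, the determinant of $\Pi_a$ has absolute value $w_1w_3\cdots w_{2m-1}\ge c$. For odd $K$, the same holds for the map $z\mapsto(\Pi_az,z_K)$, and $|z_K|\le1$ on $D$. In both cases $|\Pi_aD|\ge c/N$. Lemma A.1(i) then gives
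$$\sup_{D\times D}\omega_a\ge cN^{-1/m}.$$
Separating positive and negative parts, we find functions $0\le\phi,\phi'\le1$ such that the conditional means $z,z'$ of $\phi f,\phi'f$ on $\mathcal C$ satisfy $\omega_a(z,z')\ge cN^{-1/m}$.

Under $\mu$, the observations with rank in $I$ are distributed as $|I|\,\mu(\cdot\mid\mathcal C)$. Divide them into three groups, with probabilities $\phi/2$, $\phi'/2$ and the remainder. The class mass vectors of the groups are $y=|I|z/2$, $y'=|I|z'/2$ and some $y''$. The orders $(y,y',y'')$ and $(y'',y,y')$ have areas
$$\omega_a(y,y')\pm\omega_a(y+y',y'').$$
One of them has area at least $c|I|^2N^{-1/m}$. The original area on $I$ is zero, since $v$ is constant there.

**Step 3: summation.** The retained intervals satisfy $\sum|I|^2\ge bh/8$. By Lemma 3.1, reordering all of them increases the VUS by at least
$$c\,hN^{-1/m}-Ch^2.$$
With $h=c'/N$ and $c'$ small enough, this is at least $c''N^{-1-1/m}$. The constants do not depend on $s$ or $N$, which proves the theorem. ∎
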